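\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[total={160mm,240mm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Determining the Reach of Anomalies in Critical Infrastructure\\ using Sharp Nonlinear Decay Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locating a leak from pressure data relies on its effect fading with distance. Vaquet et al.\ proved exponential decay for network dynamics whose Lipschitz constant $C_s$ is below $1/(\deg G+1)$. We first determine all effects that can occur in their model, on every graph and for every $C_s<1$. We then allow additional monotone pipes of any strength, whose flow laws need not be Lipschitz, and obtain the order of the worst-case reach of an anomaly for every non-Lipschitz concave modulus of continuity. Exponential decay holds uniformly if and only if the modulus is Lipschitz. If head loss grows like the $n$-th power of the flow, $n>1$, as in the Hazen--Williams and Darcy--Weisbach laws, the largest possible effect at distance $r$ is
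\[
(1+o(1))\left(\frac{\big((K/\mu)\log r\big)^n}{\big((n-1)\,r\big)^{n+1}}\right)^{1/(n-1)},
\]
where $K$ bounds the pipe capacity at a node and $\mu$ is the damping. The upper bound needs no assumption on the topology, and planar networks of degree at most six attain it.
\end{abstract}

\paragraph{Keywords}
Water Distribution Networks, Anomaly Localization, Decay of Sensitivity, Nonlinear Flow Networks, Discrete $p$-Laplacian.

\section{Introduction}

Operators of water distribution networks (WDNs) often have to find a leak with a few pressure sensors and no calibrated hydraulic model. Data-driven methods do so by searching near the sensors whose readings changed most. To justify this, one needs to know how far the effect of an anomaly can travel through a network of unknown topology.

Vaquet et al.~\cite{vaquet} give such a guarantee. If the transition function of the network has $\ell^1$-Lipschitz constant $C_s<1/(\deg G+1)$, the effect at distance $r$ is of order at most $(C_s(\deg G+1))^r$. Exponential bounds of this kind are also known from Dobrushin's comparison method~\cite{dobrushin}, for inverses of band matrices~\cite{demko}, for network flow optimization under spectral assumptions~\cite{rebeschini}, and for smooth, well-conditioned graph-structured programs~\cite{shin}. Recent contributions treat nonlinear optimal control~\cite{gruene} and linear influence models~\cite{murray}. None of them gives a uniform bound for the standard pipe laws. There, the flow is a root of the head difference, so the equations are not Lipschitz and their linearizations have no bounded condition number. The monotonicity principles available for linear~\cite{strake} and nonlinear~\cite{misra} flow networks do not provide a rate.

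Mathematically, these pipe laws lead to the $p$-Laplacian with $p<2$. The closest estimates we know concern the associated evolution equation on manifolds of non-negative Ricci curvature. Grigor'yan and S\"urig~\cite{gs} proved polynomial decay in space up to a logarithmic factor, and Grigor'yan, Sun, and S\"urig~\cite{gss} removed that factor. The evolution equation on graphs is studied in~\cite{andreucci,sz}. For an unknown infrastructure network, nothing like a curvature assumption is available.

In this work, we strengthen both the conclusion and the scope of the theorem of~\cite{vaquet}. In its own model we describe all possible effects for every $C_s<1$ (Theorem~\ref{thm:contractive}). Our main contribution is a decay bound that holds on every finite graph when arbitrarily strong, non-Lipschitz pipes are added to that model (Theorem~\ref{thm:bound}), together with networks showing that it is sharp (Theorem~\ref{thm:law}). For power laws we obtain the exact leading constant. In contrast to~\cite{gss}, a logarithmic factor turns out to be necessary.

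Section~\ref{sec:networks} recalls the hydraulic equations, and Section~\ref{sec:model} sets up the formal model. The results are stated in Section~\ref{sec:method}, applied to concrete pipe laws in Section~\ref{sec:cases}, and discussed in Section~\ref{sec:discussion}. All proofs are given in the appendix.

\section{Modeling Supply Networks}\label{sec:networks}

We describe a network by a finite graph $G$ with node set $V$, maximal degree $\deg G$, and shortest-path distance $d_G$. The neighbors of $x$ form the set $N(x)$. We put $N[x]=N(x)\cup\{x\}$ and $N[S]=\bigcup_{x\in S}N[x]$. Each node carries an observable $o_x$ and a demand $d_x$.

In a WDN, $o_x$ is the hydraulic head. A pipe of resistance $\varrho$ with head difference $z$ carries the flow
\begin{equation}\label{eq:pipe}
q(z)=\sgn(z)\,(|z|/\varrho)^{1/n},
\end{equation}
where $n=1.852$ for the Hazen--Williams law and $n=2$ for the Darcy--Weisbach law with constant friction factor~\cite{epanet}. Conservation of mass reads
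\begin{equation}\label{eq:mass}
\sum_{y\in N(x)}q_{xy}(o_x-o_y)+e_x(o_x)+d_x=0,
\end{equation}
where the increasing function $e_x$ collects pressure-dependent outflows and connections to reservoirs. This term damps perturbations, and some damping is needed for any decay. In a tree with fixed demands that is fed from its root, a leak lowers all downstream heads by the same amount.

\section{A Steady-State Model for Anomalies in Supply Networks}\label{sec:model}

To cover both~\eqref{eq:mass} and the model of~\cite{vaquet}, we consider transition functions
\[
O_x(o,d)=F_x(o,d)-g_x(o_x)-\sum_{y\in N(x)}q_{xy}(o_x-o_y).
\]
Fix a convex, strictly increasing \emph{head loss function} $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. Its inverse $\omega=h^{-1}$ is concave. We use three assumptions.
\begin{enumerate}
\item[(A1)] $F_x$ depends only on $d_x$ and $(o_y)_{y\in N[x]}$. For some $C_s<1$, $C_d>0$, and $0<\alpha\le1$,
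\[
\|F(o,d)-F(o',d')\|_1\le C_s\|o-o'\|_1+C_d\|d-d'\|_1^\alpha .
\]
\item[(A2)] $\|F(o,d)-F(o',d)\|_\infty\le C\|o-o'\|_\infty$ for some $C\in[C_s,1)$. We call $\mu=1-C$ the \emph{damping}.
\item[(A3)] All $g_x$ and $q_{xy}$ are continuous and non-decreasing, $q_{yx}(z)=-q_{xy}(-z)$, and
\[
|q_{xy}(z)-q_{xy}(z')|\le k_{xy}\,\omega(|z-z'|),\qquad k_{xy}=k_{yx}\ge0,\qquad \sum_{y\in N(x)}k_{xy}\le K.
\]
\end{enumerate}
No smallness of $K$ is required. Under (A1) and (A3), every demand pattern $D$ has a unique steady state $O(D)$, that is, a unique solution of $o=O(o,D)$ (see appendix, Lemma~\ref{lem:node}).

The model of~\cite{vaquet} is the case $g=q=0$. Its hypothesis $C_s<1/(\deg G+1)$ implies (A2) with $C=C_s(\deg G+1)$, since $F_x$ depends on at most $\deg G+1$ observables. If the $e_x$ in~\eqref{eq:mass} are continuous with slopes bounded below by a positive constant, we can scale this constant to $1$. Then~\eqref{eq:mass} is the case $F_x=-d_x$, $g_x(t)=e_x(t)-t$, and $C=0$.

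\begin{definition}
Let $A\in\R^V$ have the entry $a>0$ at node $v$ and vanish elsewhere. The \emph{effect} of this anomaly at node $w$ is $u_w=|O(D+A)_w-O(D)_w|$. We write $b=C_da^\alpha$.

For fixed $h,K,C,C_d,\alpha,a$, consider all finite graphs, transition functions satisfying (A1)--(A3), demands $D$, and nodes $v,w$. The \emph{reach} at level $\eps>0$ and the \emph{worst-case effect} at distance $r$ are
\[
R(\eps)=\sup\{d_G(v,w): u_w\ge\eps\},\qquad E(r)=\sup\{u_w: d_G(v,w)\ge r\}.
\]
\end{definition}

\section{Methodology}\label{sec:method}

We start with the model of~\cite{vaquet}, then add pipes, and finally return to localization.

\subsection{Contractive Dynamics}

For $C_s<1/(\deg G+1)$, Theorem~1 of~\cite{vaquet} bounds the effect at a single node at distance $r$ by
\[
\frac{b\,(C_s(\deg G+1))^{r}}{1-C_s(\deg G+1)}.
\]
The degree can be removed from both the assumption and the bound. It matters only for monotonicity.

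\begin{theorem}\label{thm:contractive}
Assume (A1) and $g=q=0$.
\begin{enumerate}
\item For all integers $r\ge0$,
\[
\sum_{w:\ d_G(v,w)\ge r}u_w\le\frac{b\,C_s^{\,r}}{1-C_s}.
\]
For every $G$ and all $v,w$ at distance $r$, there is an $F$ for which $u_w$ alone equals this bound.
\item Given $G$, $v$, and the constants, a vector $u\in[0,\infty)^V$ is the effect for some $F$ and $D$ if and only if
\[
\sum_{x\in S}u_x\le C_s\sum_{y\in N[S]}u_y+b\,\1[v\in S]\qquad\text{for all }S\subseteq V.
\]
\item If $C_s\le1/(\deg G+1)$, the largest effect at distance $r$ is non-increasing in $r$. For every maximal degree $m\ge2$ and every $C_s>1/(m+1)$ this can fail.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:contractive}.
\end{proof}

The inequality in the first part follows from a Neumann series, as in Dobrushin's method~\cite{dobrushin}, and we claim no novelty for that argument. The remaining statements show that (A1) allows nothing better. The third part closes the gap in~\cite{vaquet} between the sufficient threshold $1/(\deg G+1)$ and the necessary threshold $1/\deg G$.

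\subsection{Dynamics with Nonlinear Pipes}

\subsubsection{A Bound for Every Network}

With pipes, the transition function is in general not Lipschitz. The classical approach to decay estimates tests the equations against a weight that grows exponentially with the distance~\cite{combes,keller}. This fails here, since a tiny change in head can drive a comparatively large change in flow. We therefore use a weight that also decreases whenever the effect drops. A large change in flow requires a large drop, so on such a pipe the two tendencies cancel. The appropriate rate of decrease is
\begin{equation}\label{eq:Gamma}
\Gamma(t)=\sup_{j>0}\frac{1-t/j}{h(j)},\qquad t>0.
\end{equation}
This function is non-increasing. Only $j>t$ matters in the supremum, so $0<\Gamma(t)\le1/h(t)$.

\begin{theorem}\label{thm:bound}
Assume (A1)--(A3) and let $u_w\ge\eps>0$. Then there is a path from $w$ to $v$ along which the effect strictly increases, and $u_v\le b/\mu$. Moreover, whenever $\lambda,\tau>0$ satisfy
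\[
\eta:=1-Ce^{\lambda}-\tfrac12K\tau(e^\lambda-1)>0,
\]
we have
\begin{equation}\label{eq:bound}
d_G(v,w)+1\le\frac1\lambda\log\Big(1+\frac{b\,(e^\lambda-1)}{\eta\,\eps}\Big)+\int_\eps^{b/\mu}\Gamma(\tau t)\,dt .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bound}.
\end{proof}

For each $\tau$, the condition $\eta>0$ holds for all small $\lambda$. The bound does not involve the size, the degree, or the volume growth of the graph.

\subsubsection{The Decay Law}

Optimizing~\eqref{eq:bound} and constructing matching networks gives our main result.

\begin{theorem}\label{thm:law}
Let $K>0$ and $\sigma=K/(2\mu)$.
\begin{enumerate}
\item We have $R(\eps)=\mathcal O(\log(1/\eps))$ as $\eps\to0$, i.e.\ uniform exponential decay, if and only if $h'(0)>0$.
\item Let $h'(0)=0$. For $0<s<1$ put
\[
L=\log\frac1s,\qquad I=\int_s^1\frac{dt}{h(t)},\qquad \eps(s)=s\sqrt{\sigma L/I}.
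\]
As $s\to0$, the level $\eps(s)$ tends to $0$ continuously and
\[
\big(\tfrac12-o(1)\big)\sqrt{\sigma LI}\ \le\ R(\eps(s))\ \le\ (2+o(1))\sqrt{\sigma LI}.
\]
\item Let $h(t)=t^n$ with $n>1$. Then $R(\eps(s))\sim\sqrt{\sigma LI}$, and as $r\to\infty$,
\begin{equation}\label{eq:law}
E(r)\sim\left(\frac{\big((K/\mu)\log r\big)^n}{\big((n-1)\,r\big)^{n+1}}\right)^{1/(n-1)}.
\end{equation}
\end{enumerate}
The lower bounds hold already for planar graphs of degree at most six, with $g=0$, no coupling between nodes through $F$, and pipes
\begin{equation}\label{eq:odd}
q_{xy}(z)=\tfrac12k_{xy}\sgn(z)\,\omega(2|z|).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:law}.
\end{proof}

For $h(t)=t^n$, the pipes~\eqref{eq:odd} are precisely the hydraulic pipes~\eqref{eq:pipe}, with $k_{xy}=2^{1-1/n}\varrho^{-1/n}$. Assumption (A2) cannot be dropped: without it, an effect of constant size can occur at any distance (see appendix, Lemma~\ref{lem:necessary}).

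\subsection{Anomaly Localization}

The baseline method of~\cite{vaquet} selects the node with the largest change. By Theorem~\ref{thm:bound}, the anomalous node is the unique maximizer of any non-zero effect, also in the presence of nonlinear pipes. If sensors are sparse and noisy, suppose that the sensor at $w$ reports an estimate $\hat u_w>\delta$ with $|\hat u_w-u_w|\le\delta$. Then the anomaly lies within distance $R(\hat u_w-\delta)$ of $w$, and~\eqref{eq:bound} gives an explicit search radius. This radius is valid for all demand patterns.

\section{Case Studies}\label{sec:cases}

\paragraph{Darcy--Weisbach pipes}
For $n=2$, the law~\eqref{eq:law} becomes
\[
E(r)\sim\frac{K^2}{\mu^2}\,\frac{\log^2r}{r^3}.
\]
The leading term does not depend on the size $a$ of the leak.

\paragraph{Hazen--Williams pipes}
For $n=1.852$ the worst-case effect has order $(\log r)^{2.17\ldots}\,r^{-3.34\ldots}$. For comparison, the equation $(|u'|^{1/n})'=-u$ of a single uniform line is solved by a multiple of $r^{-(n+1)/(n-1)}$. Our networks gain the logarithm by splitting the flow over many parallel routes that slowly merge again.

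\paragraph{Nearly linear pipes}
Let $h(t)=t/\log^\beta(1/t)$ near $0$, with $\beta>0$. Then $I\sim L^{1+\beta}/(1+\beta)$, and $R(\eps)$ has order $\log^{1+\beta/2}(1/\eps)$. Thus even a logarithmic failure of the Lipschitz condition reduces exponential decay to stretched exponential decay.

\section{Discussion}\label{sec:discussion}

We made the decay theorem of~\cite{vaquet} exact in its own model and extended it to the pipe laws used in hydraulics. For these laws an anomaly remains local on every topology, but the worst-case decay is the polynomial law~\eqref{eq:law}.

Several limitations remain. The results concern steady states and require damping at every node. They describe the worst case, which occurs in nearly stagnant pipes; a laminar regime at low flow makes $h'(0)$ positive and restores exponential decay at large distances. Finally, for general head loss functions our upper and lower bounds on the reach differ by a factor of four. We determined the exact constant only for power laws.

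\appendix

\section{Steady States}

The following lemma is a discrete form of Kato's inequality. It is the only way in which the model enters our upper bounds.

\begin{lemma}\label{lem:node}
Under (A1) and (A3), steady states exist and are unique. There are numbers $c_{xy}=c_{yx}\ge0$ and a matrix $P\ge0$ such that the effect satisfies
\begin{gather}
u_x+\sum_{y\in N(x)}c_{xy}(u_x-u_y)\le\sum_yP_{xy}u_y+b\,\1[x=v],\label{eq:node}\\
c_{xy}|u_x-u_y|\le k_{xy}\,\omega(|u_x-u_y|).\label{eq:flux}
\end{gather}
Here $P_{xy}=0$ unless $y\in N[x]$, and the column sums of $P$ are at most $C_s$. Under (A2), its row sums are at most $C$.
\end{lemma}

\begin{proof}
The map $B$ given by $B(o)_x=o_x+g_x(o_x)+\sum_yq_{xy}(o_x-o_y)$ is the gradient of a strongly convex $C^1$ function, so it is a bijection of $\R^V$. For arbitrary $o,o'$ put $\Delta=o'-o$, $u_x=|\Delta_x|$, and
\[
c_{xy}=\frac{q_{xy}(o'_x-o'_y)-q_{xy}(o_x-o_y)}{\Delta_x-\Delta_y},
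\]
with $c_{xy}=0$ if $\Delta_x=\Delta_y$. These numbers are symmetric and non-negative. Since $\omega(t)/t$ is non-increasing and $|u_x-u_y|\le|\Delta_x-\Delta_y|$, they satisfy~\eqref{eq:flux}. Multiply $B(o')_x-B(o)_x$ by a sign $\pm1$ that turns $\Delta_x$ into $u_x$. As $g_x$ is non-decreasing, this gives
\begin{equation}\label{eq:kato}
u_x+\sum_yc_{xy}(u_x-u_y)\le|B(o')_x-B(o)_x|.
\end{equation}
Summing over $x$ shows that $B^{-1}$ is non-expansive in $\ell^1$. The steady states are the fixed points of the contraction $B^{-1}\circ F(\cdot,D)$, so there is exactly one.

Now take $o=O(D)$ and $o'=O(D+A)$. By (A1), the right side of~\eqref{eq:kato} is at most
\[
|F_x(o',D)-F_x(o,D)|+b\,\1[x=v].
\]
If $F(\cdot,D)$ is smooth, then $F(o',D)-F(o,D)=J\Delta$, where $J$ is the mean Jacobian along the segment from $o$ to $o'$. We have $J_{xy}=0$ for $y\notin N[x]$ and $\|J\|_{1\to1}\le C_s$, and $\|J\|_{\infty\to\infty}\le C$ under (A2). In general, mollify $F(\cdot,D)$, which preserves locality and the Lipschitz constants, and pass to a convergent subsequence of the matrices. In both cases $P_{xy}=|J_{xy}|$ has the stated properties.
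\end{proof}

In all examples below we take $D=0$ and let the demand enter through $\chi(t)=\min\{1,|t|/a\}$. For $0\le b'\le b$ we have $b'|\chi(t)-\chi(t')|\le C_d|t-t'|^\alpha$, as (A1) requires.

\section{Proof of Theorem~\ref{thm:contractive}}\label{app:contractive}

Let $\1_v$ be the unit vector at $v$. Here~\eqref{eq:node} reads $u\le Pu+b\1_v$. Conversely, let $P\ge0$ be any matrix with the support and column sums of Lemma~\ref{lem:node}, and let $0\le b'\le b$. Then $F(o,d)=Po+b'\chi(d_v)\1_v$ satisfies (A1), and its effect is the unique solution of $u=Pu+b'\1_v$.

\textbf{1.:} Iteration gives $u\le b\sum_{i\ge0}P^i\1_v$. The vector $P^i\1_v$ has $\ell^1$-norm at most $C_s^i$ and is supported within distance $i$ of $v$. Summing over $i\ge r$ proves the bound. For equality, take a shortest path $v=x_0,\dots,x_r=w$ and $b'=b$. Let $P_{x_ix_{i-1}}=C_s$ for $1\le i\le r$, let $P_{ww}=C_s$, and let all other entries vanish.

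\textbf{2.:} Necessity follows by summing $u\le Pu+b\1_v$ over $S$. For sufficiency we use the supply--demand theorem~\cite{gale}: in a bipartite network with uncapacitated arcs, all requests can be met if no set of consumers requests more than the total supply adjacent to it. Let consumer $x$ request $u_x$, let supplier $y$ offer $C_su_y$ to $N[y]$, and let one more supplier offer $b$ to $v$. We obtain $b'\in[0,b]$ and $f_{xy}\ge0$, $y\in N[x]$, with
\[
\sum_xf_{xy}\le C_su_y,\qquad u_x=\sum_yf_{xy}+b'\,\1[x=v].
\]
Now put $P_{xy}=f_{xy}/u_y$, where $0/0=0$.

\textbf{3.:} By the first part, $u$ vanishes outside the component of $v$. Suppose that the maximum $z$ of $u$ beyond distance $r$ exceeds its maximum at distance $r$. Among the nodes beyond distance $r$ with effect $z$, let $x$ be closest to $v$. Then $u\le z$ on $N[x]$, with strict inequality at a neighbor closer to $v$. Hence $z\le C_s\sum_{y\in N[x]}u_y<z$, a contradiction.

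For the counterexample we use the same graph as~\cite{vaquet}, the complete bipartite graph with parts $\{v,w\}$ and $\{y_1,\dots,y_m\}$. Let $b'=b$ and let the non-zero entries of $P$ be $P_{y_iv}=C_s/m$ and $P_{wy_i}=P_{ww}=C_s$. All column sums equal $C_s$, and $u_w/u_{y_i}=mC_s/(1-C_s)>1$. \qed

\section{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\textbf{Maximum principle:} If $u_x\ge u_y$ for all $y\in N(x)$, then~\eqref{eq:node} gives $\mu u_x\le b\,\1[x=v]$. Applied to a global maximum, this shows $u\le U:=b/\mu$. It also shows that every $x\ne v$ with $u_x>0$ has a neighbor with a strictly larger effect. Following such neighbors from $w$ gives the path to $v$. From now on we work in the component of $v$ and write $\rho_x=d_G(v,x)$ and $r=\rho_w$.

\textbf{The weight:} For $0\le t\le U$ define
\[
\psi(t)=\int_t^U\Gamma(\tau t')\,dt',\qquad f(t)=e^{-\lambda\psi(t)},
\]
with $e^{-\infty}=0$. The function $f$ is non-decreasing, at most $1$, and positive for $t>0$. Put
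\[
\xi_x=e^{\lambda\rho_x}f(u_x),\qquad Z=\sum_xu_x\xi_x .
\]
Multiplying~\eqref{eq:node} by $\xi_x$ and summing yields
\begin{equation}\label{eq:tested}
Z\le\sum_{\text{edges }\{x,y\}}c_{xy}(u_x-u_y)(\xi_y-\xi_x)+\sum_{x,y}P_{xy}u_y\xi_x+b .
\end{equation}

\textbf{The pipe term:} Label an edge so that $u_x\ge u_y$. Its contribution is positive only if $u_x>u_y$ and $\xi_y>\xi_x$, so assume both. Then $\xi_x>0$, and $\xi_y=\xi_xe^{\lambda z}$ with
\[
0<z\le1-\int_{u_y}^{u_x}\Gamma(\tau t)\,dt\le1 .
\]
Let $j=\omega(u_x-u_y)$. By~\eqref{eq:Gamma}, we have $\Gamma(\tau t)\ge(1-\tau t/j)/(u_x-u_y)$ for all $t>0$. Integrating over $[u_y,u_x]$ gives
\[
z\le\frac{\tau(u_x+u_y)}{2j}.
\]
Using~\eqref{eq:flux}, the inequality $e^{\lambda z}-1\le z(e^\lambda-1)$ for $z\in[0,1]$, and $\xi_x<\xi_y$, we get
\[
c_{xy}(u_x-u_y)(\xi_y-\xi_x)\le k_{xy}\,j\,z\,(e^\lambda-1)\,\xi_x\le\tfrac12k_{xy}\tau(e^\lambda-1)(u_x\xi_x+u_y\xi_y).
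\]
So the first sum in~\eqref{eq:tested} is at most $\frac12K\tau(e^\lambda-1)Z$.

\textbf{The coupling term:} Let $\Phi(t)=\int_0^tf$ and $\Phi^\circ(t)=tf(t)-\Phi(t)$. Both are non-negative. Convexity of $\Phi$ gives Young's inequality $t'f(t)\le\Phi(t')+\Phi^\circ(t)$. All row and column sums of $P$ are at most $C$, and $\rho_x\le\rho_y+1$ whenever $P_{xy}\neq0$. Therefore
\[
\sum_{x,y}P_{xy}u_y\xi_x\le Ce^\lambda\sum_ye^{\lambda\rho_y}\Phi(u_y)+C\sum_xe^{\lambda\rho_x}\Phi^\circ(u_x)\le Ce^\lambda Z .
\]

\textbf{Conclusion:} Now~\eqref{eq:tested} gives $\eta Z\le b$. For each $i=0,\dots,r$, the path from $w$ to $v$ contains a node at distance $i$ from $v$, and the effect there is at least $\eps$. Hence
\[
\eps\,e^{-\lambda\psi(\eps)}\,\frac{e^{\lambda(r+1)}-1}{e^\lambda-1}\le Z\le\frac b\eta .
\]
As $\psi(\eps)\ge0$, it follows that $e^{\lambda(r+1)}\le e^{\lambda\psi(\eps)}\big(1+b(e^\lambda-1)/(\eta\eps)\big)$. This is~\eqref{eq:bound}. \qed

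\section{Layered Networks}

The lower bounds use layered networks of varying width. In the linear theory, it is known that a suitable geometry can increase the displacement of a random walk by a logarithmic factor~\cite{barlow}. We write $\kappa=K/2=\mu\sigma$.

\begin{lemma}\label{lem:layers}
Let $W_0,\dots,W_\ell$ be positive integers with $W_\ell=1$, and let $p_0>0$. Define recursively
\begin{equation}\label{eq:recursion}
\phi_j=\mu\sum_{i\le j}W_ip_i,\qquad T_j=\kappa\min\{W_j,W_{j+1}\},\qquad p_{j+1}=p_j+h(\phi_j/T_j).
\end{equation}
If $\phi_\ell\le b$, there is a network satisfying (A1)--(A3) in which $W_0$ nodes at distance $\ell$ from $v$ have effect $p_0$. It has $g=0$, no coupling through $F$, and pipes~\eqref{eq:odd}. The graph is planar. Its degree is at most six if consecutive widths differ by a factor of at most two.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $W_j$ equal intervals and take these as the nodes of layer $j$. The single node of layer $\ell$ is $v$. Join $x$ in layer $j$ to $y$ in layer $j+1$ if their overlap has length $|x\cap y|>0$, and put $k_{xy}=T_j|x\cap y|$. Edges between two layers do not cross, so the graph is planar. Layer $j$ has distance $\ell-j$ from $v$. Under the condition on the widths, an interval overlaps at most three intervals of each adjacent layer.

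A node of layer $j$ has total capacity $T_j/W_j\le\kappa$ towards layer $j+1$ and $T_{j-1}/W_j\le\kappa$ towards layer $j-1$. The pipes~\eqref{eq:odd} have modulus $k_{xy}\omega$: for arguments of equal sign this follows from subadditivity of $\omega$, and for opposite signs from concavity. So (A3) holds. Assumptions (A1) and (A2) hold, with $C_s=C$, for
\[
F_x(o,d)=Co_x+\phi_\ell\big(\tfrac12-\chi(d_x)\big)\1[x=v].
\]

Let $o_x=p_j/2$ on layer $j$, and put $\phi_{-1}=0$. Since $T_j\,\omega(p_{j+1}-p_j)=\phi_j$, a node $x$ in layer $j<\ell$ satisfies
\[
\mu o_x+\sum_yq_{xy}(o_x-o_y)=\frac{\mu W_jp_j+\phi_{j-1}-\phi_j}{2W_j}=0 .
\]
At $v$ the left side equals $(\mu p_\ell+\phi_{\ell-1})/2=\phi_\ell/2$. Hence $O(0)=o$. As the pipe laws are odd, $O(A)=-o$. The effect on layer $j$ is therefore $p_j$.
\end{proof}

\begin{lemma}\label{lem:necessary}
Let $h'(0)=0$ and $K,C_s>0$. Under (A1) and (A3) alone, an effect of fixed positive size occurs at arbitrarily large distances.
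\end{lemma}

\begin{proof}
Choose $\beta>0$ with $2\beta+h(2\beta/\kappa)<b$. For an integer $r\ge1$, use Lemma~\ref{lem:layers} with $C=0$, widths $W_0=rM$, $W_1=\dots=W_r=M$, $W_{r+1}=1$, and $p_0=\beta/(rM)$. As $M\to\infty$, induction and $h'(0)=0$ give $Mp_j\to\beta/r$ for $j\le r$. So $\phi_r\to2\beta$ and $\phi_{r+1}\to2\beta+h(2\beta/\kappa)<b$, and the lemma applies for large $M$. Add a node $w$, join it to layer $0$ by edges with $q=0$, and put $F_w=C_s\sum_{x\in N(w)}o_x$. Then (A1) and (A3) hold, $d_G(v,w)=r+2$, and $u_w=C_s\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

If $h'(0)>0$, then $\Gamma(t)\le1/(h'(0)t)$. Theorem~\ref{thm:bound} with $\tau=1$ and a fixed small $\lambda$ gives $R(\eps)=\mathcal O(\log(1/\eps))$.

From now on let $h'(0)=0$. Unless stated otherwise, limits refer to $s\to0$. Put $\eps=\eps(s)$ and
\[
r_*=\sqrt{\sigma LI},\qquad\lambda_*=\sqrt{L/(\sigma I)},\qquad\tau_*=1/(\sigma\lambda_*).
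\]
These quantities satisfy
\[
\lambda_*r_*=L,\qquad\tau_*r_*=I,\qquad\tau_*\eps=s,\qquad\kappa\tau_*\lambda_*=\mu .
\]
The ratio $I/L$ is the mean of $t/h(t)$ over $[s,1]$ with respect to $dt/t$. This function is non-increasing and tends to infinity at $0$. Hence $I/L\to\infty$, so $\lambda_*\to0$, $\tau_*\to\infty$, and $\eps\to0$.

\textbf{Upper bounds:} Fix $0<\theta<1$ and $\beta\ge1$. Apply Theorem~\ref{thm:bound} with $\lambda=\theta\beta\lambda_*$ and $\tau=\tau_*/\beta$. Then $\eta\to(1-\theta)\mu>0$ and $(e^\lambda-1)/\eps=\mathcal O(1/s)$. The logarithm in~\eqref{eq:bound} is thus at most $L+\mathcal O(1)$, and
\[
R(\eps)\le(1+o(1))\frac{r_*}{\theta\beta}+\frac\beta{\tau_*}\int_{s/\beta}^{\tau b/\mu}\Gamma(t)\,dt .
\]
For general $h$ take $\beta=1$. We have $\Gamma\le1/h$, and $h(t)\ge h(1)t$ for $t\ge1$. So the last term is at most $(I+\mathcal O(\log\tau_*))/\tau_*=r_*+o(1)$. Letting $\theta\to1$ gives $\limsup R(\eps)/r_*\le2$.

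For $h(t)=t^n$ take $\beta=(n+1)/n$. The supremum in~\eqref{eq:Gamma} is attained at $j=\beta t$, so $\Gamma(t)=(\beta t)^{-n}/(n+1)$. Since $I\sim s^{1-n}/(n-1)$, the last term is at most
\[
\frac{s^{1-n}}{(n+1)(n-1)\tau_*}\sim\frac{r_*}{n+1}.
\]
Letting $\theta\to1$ gives $\limsup R(\eps)/r_*\le\frac n{n+1}+\frac1{n+1}=1$.

\textbf{Lower bounds, choice of the network:} For general $h$ fix $0<\theta<1/2$. For $h(t)=t^n$ fix $0<\theta<1$. Choose an integer $M\ge2$ so large that, with $\gamma=1+2/M$, the number
\[
\zeta=\begin{cases}1-\theta-\gamma\theta&\text{for general }h,\\ 1-\gamma\theta&\text{for }h(t)=t^n\end{cases}
\]
is positive. Let $m=\lfloor\theta r_*\rfloor$ and $p_0=\eps$. Choose the widths
\[
W_j=\lceil Me^{\gamma\lambda_*j}\rceil\quad(0\le j\le m),\qquad W_{j+1}=\lceil W_j/2\rceil\quad(j\ge m),
\]
stopping at the first index $\ell$ with $W_\ell=1$. For small $s$, consecutive widths differ by a factor of at most two. Moreover, $W_m\le(M+1)s^{-\gamma\theta}$ and $\gamma\theta<1$, so $\ell-m=\lceil\log_2W_m\rceil\le2L$ for small $s$.

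We will show that $\phi_\ell\to0$. Then Lemma~\ref{lem:layers} applies for small $s$ and gives $R(\eps)\ge\ell\ge\theta r_*$. This proves the lower bounds on $R$ in the second and third part.

\textbf{Lower bounds, layers $j\le m$:} Since $(1-e^{-\gamma\lambda_*})/\lambda_*\to\gamma>1+1/M$, for small $s$ and all $j\le m$ we have
\[
\sum_{i\le j}W_i\le\frac{(1+1/M)\,W_j}{1-e^{-\gamma\lambda_*}}\le\frac{W_j}{\lambda_*}.
\]
Put $t_j=\tau_*p_j$, so that $t_0=s$. As the $p_j$ increase,
\begin{equation}\label{eq:phi}
\phi_j\le\mu W_jp_j/\lambda_*=\kappa W_jt_j .
\end{equation}
For $j<m$ we have $T_j=\kappa W_j$, so~\eqref{eq:recursion} gives $t_{j+1}-t_j\le\tau_*h(t_j)$. As $h$ increases,
\begin{equation}\label{eq:travel}
\int_s^{t_m}\frac{dt}{h(t)}\le m\tau_*\le\theta I .
\end{equation}
The interval $[s,s^{1-\theta}]$ carries the fraction $\theta$ of the measure $dt/t$ on $[s,1]$, and $t/h(t)$ is largest there. So it carries at least the fraction $\theta$ of $I$, and~\eqref{eq:travel} implies $t_m\le s^{1-\theta}$. For $h(t)=t^n$, inequality~\eqref{eq:travel} gives $t_m^{1-n}\ge(1-\theta)s^{1-n}$, hence $t_m=\mathcal O(s)$. In both cases~\eqref{eq:phi} yields $\phi_m=\mathcal O(s^\zeta)$.

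\textbf{Lower bounds, layers $j\ge m$:} Put $Y_j=\phi_j+2\mu W_jp_j$. Then $Y_m\le3\phi_m=\mathcal O(s^\zeta)$. For $m\le j<\ell$ we have $W_{j+1}\le\frac23W_j$ and $T_j=\kappa W_{j+1}$. Convexity gives $Wh(y/W)\le h(y)$ for $W\ge1$. Therefore
\[
Y_{j+1}=\phi_j+3\mu W_{j+1}p_j+3\mu W_{j+1}\,h\Big(\frac{\phi_j}{\kappa W_{j+1}}\Big)\le Y_j+3\mu\,h(Y_j/\kappa).
\]
Since $h'(0)=0$, there is $y_0>0$, independent of $s$, with $3\mu h(y/\kappa)\le\zeta y/4$ for $0\le y\le y_0$. For small $s$ we have $Y_ms^{-\zeta/2}\le y_0$. Using $\ell-m\le2L$, induction on $j$ shows
\[
Y_j\le Y_me^{\zeta(j-m)/4}\le Y_ms^{-\zeta/2}\le y_0\qquad(m\le j\le\ell).
\]
Thus $\phi_\ell\le Y_\ell=\mathcal O(s^{\zeta/2})\to0$, as required.

\textbf{Failure of exponential decay:} We have $\log(1/\eps)=L+\log\tau_*$ and $r_*=\sigma\tau_*L$. Both $L$ and $\tau_*$ tend to infinity, so the lower bound gives $R(\eps)/\log(1/\eps)\to\infty$. This completes the first part.

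\textbf{From reach to effect:} Let $h(t)=t^n$. We have shown $R(\eps(s))\sim r_*(s)$. From $r_*^2\sim\sigma Ls^{1-n}/(n-1)$ we get $L\sim\frac2{n-1}\log r_*$. As $\eps=s\sigma L/r_*$,
\[
\eps^{n-1}\sim\frac{(\sigma L)^n}{(n-1)\,r_*^{n+1}}\sim\frac{(2\sigma\log r_*)^n}{((n-1)\,r_*)^{n+1}}.
\]
Since $2\sigma=K/\mu$, this says $\eps(s)\sim E_0(r_*(s))$, where $E_0$ denotes the right side of~\eqref{eq:law}. Fix $0<\delta<1$. The function $r_*(s)$ increases continuously to infinity as $s$ decreases to $0$, so for large $r$ we can choose $s_\pm$ with $r_*(s_\pm)=(1\pm\delta)r$. For large $r$ we then have $R(\eps(s_-))<r<R(\eps(s_+))$, and hence
\[
\eps(s_+)\le E(r)\le\eps(s_-).
\]
Finally, $\eps(s_\pm)/E_0(r)\to(1\pm\delta)^{-(n+1)/(n-1)}$ as $r\to\infty$. Letting $\delta\to0$ proves~\eqref{eq:law}. \qed

\end{document}
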